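\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sm}{softmax}

\title{Global Optimization of Deep Transformers and\\ Multi-Layer Nonlinear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

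\begin{document}
\maketitle

\begin{abstract}
Large language models (LLMs) are trained by minimizing a non-convex loss built from many layers of softmax attention and nonlinear units. Work on softmax regression has analyzed one or two such layers, and has proved local convergence after adding a regularizer that makes the loss convex. It leaves open whether the original loss of a deeper model can be minimized globally.

We show that it can, for every fixed depth and norm bound. Our main result is a polynomial-time additive approximation scheme for training all layers of a softmax transformer with smooth activations. Each weight matrix ranges over a Frobenius ball around an arbitrary matrix of bounded spectral norm. The data are worst case, and the width, the number of heads and the sequence length are unrestricted. For multi-layer softmax regression, we reach additive error $\epsilon$ in time $2^{O(1/\epsilon^2)}$ times the input sparsity, and this exponent is optimal under Gap-ETH. Neither algorithm needs a regularizer or a warm start. Smoothness cannot be dropped: with ReLU, both problems are NP-hard at a constant error.
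\end{abstract}

\section{Introduction}

Large language models (LLMs) are stacks of attention and feed-forward layers \cite{vsp17}. Training or fine-tuning one means minimizing a loss that is far from convex. A line of work approaches this loss through regression problems that isolate one or two layers. A single attention layer gives the following problem.

\begin{definition}[Attention optimization \cite{gswy23}]\label{def:att}
Given $A_1,A_2,A_3,B\in\R^{n\times d}$, minimize $\|\sm(A_1XA_2^\top)A_3Y-B\|_F^2$ over $X,Y\in\R^{d\times d}$. The softmax acts on each row.
\end{definition}

Keeping one row of the softmax leads to softmax regression \cite{dls23}. Deng, Song and Xie \cite{dsx23} put a ReLU layer before the softmax. Li, Song, Wang and Yin \cite{lswy23} put a general layer after it. We call a map $\sigma$ \emph{$R$-smooth} if it acts coordinatewise by functions $\sigma_i$ such that every $\sigma_i$ and every $\sigma_i'$ is $R$-Lipschitz. GELU, SiLU and $\tanh$ are examples.

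\begin{definition}[Two-layer regression \cite{lswy23}]\label{def:two}
Let $A_1\in\R^{n\times d}$ and $A_2\in\R^{m\times n}$ have spectral norm at most $R$, let $h$ be $R$-smooth, and let $b\in\R^m$. Minimize $\|h(A_2\sm(A_1x))-b\|_2$ over $\|x\|_2\le R$.
\end{definition}

The analysis in \cite{lswy23} adds a regularizer strong enough to make the squared loss convex, and it starts Newton's method close to the minimizer. That paper names models with more than two layers as the gap to be filled. We study two such models, without a regularizer and without a warm start. The first extends Definition~\ref{def:two} to any depth.

\begin{definition}[Multi-layer regression]\label{def:reg}
Let $F$ be a composition of $k$ layers, each of the form
\begin{align*}
y\mapsto Sy+W\sigma(Uy)+V^\top\sm(Ky+a).
\end{align*}
Here $\|S\|,\|W\|,\|U\|\le R$, the rows of $K$ and $V$ have Euclidean norm at most $R$, $\sigma$ is $R$-smooth, and $a$ is arbitrary. Given a vector $b$ and a nonempty closed convex set $\X\subseteq\{x:\|x\|_2\le R\}$, minimize $\|F(x)-b\|_2$ over $\X$.
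\end{definition}

The second is the problem that these regressions were designed to model.

\begin{definition}[Transformer training]\label{def:train}
A transformer applies $k$ layers to a sequence of tokens $y_1,\dots,y_T$. Each layer has one of four types.
\begin{itemize}
\item Linear: $y_i\mapsto Wy_i$.
\item Feed-forward: $y_i\mapsto y_i+W_2\sigma(W_1y_i)$, where $\sigma$ is $R$-smooth and $\sigma(0)=0$.
\item Normalization: $y_i\mapsto y_i/(\|y_i\|_2^2+1/R)^{1/2}$.
\item Attention: $y_i\mapsto y_i+W_Oo_i$. Queries, keys and values are cut into blocks (heads) $\alpha\in[H]$, and
\begin{align*}
o_i^{\alpha}=\sum_{j=1}^T\sm_j\big(\langle (W_Qy_i)^{\alpha},(W_Ky_j)^{\alpha}\rangle+a_{ij}\big)\,(W_Vy_j)^{\alpha}.
\end{align*}
The fixed numbers $a_{ij}\in[-\infty,\infty)$, with $a_{ii}$ finite, encode masks and positional biases.
\end{itemize}
We are given $n$ sequences, with a target for each token. Tokens and targets have Euclidean norm at most $R$. For each weight matrix $W$ we are given a reference $W^0$ with $\|W^0\|\le R$ and a radius $\rho_W\in[0,R]$. The collection $\bW$ of all weights is \emph{feasible} if $\|W-W^0\|_F\le\rho_W$ for every $W$. Let $L(\bW)$ be the squared distance from output to target, averaged over the $nT$ tokens. Minimize $L$ over feasible weights.
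\end{definition}

Taking $W^0=0$ gives training from scratch under a norm constraint. Taking $W^0$ from a pretrained model gives fine-tuning, and $\rho_W=0$ freezes a matrix. A matrix may move by as much as its own spectral norm, so the model need not stay close to its linearization.

\subsection{Our Motivations and Results}

A local guarantee for a convexified loss does not tell us whether the original problem is tractable. We ask whether bounded norms and smooth activations, which are already assumed in \cite{lswy23}, suffice for global optimization. They do. Below, $Z$ is the input size, $\OPT$ is the global minimum, and each algorithm succeeds with probability $0.99$.

\begin{theorem}[Informal version of Theorem~\ref{thm:train}]\label{thm:train_inf}
For fixed $R$ and $k$, feasible transformer weights with loss at most $\OPT+\epsilon$ can be found in time $Z^{\poly(1/\epsilon)}$.
\end{theorem}

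\begin{theorem}[Informal version of Theorem~\ref{thm:reg}]\label{thm:reg_inf}
For fixed $R$ and $k$, multi-layer regression can be solved to additive error $\epsilon$ in time $Z\cdot 2^{O(1/\epsilon^2)}$. Here $Z$ counts only the nonzero entries and the dimensions.
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:lower_inf}
Under Gap-ETH, the exponent $1/\epsilon^2$ in Theorem~\ref{thm:reg_inf} is optimal. If the activation has a kink, as ReLU does, then both problems are NP-hard for constant $R$, $k$ and $\epsilon$.
\end{theorem}

To our knowledge, Theorem~\ref{thm:train_inf} is the first polynomial-time global guarantee for training multi-layer softmax transformers of arbitrary width on worst-case data. It also gives proper agnostic learning under every distribution on bounded inputs. Theorems~\ref{thm:reg_inf} and~\ref{thm:lower_inf} settle the approximability of the three-layer model proposed in \cite{lswy23}, which consists of ReLU, softmax and $h$. That model is NP-hard to approximate. With GELU in place of ReLU, it can be approximated in linear time.

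The errors are additive, and the constants are very large: our bounds can be towers of exponentials in $k$. The theorems therefore locate the boundary of polynomial-time tractability. They do not give practical training methods, and they make no claim about gradient descent.

\paragraph{Techniques.}
Let $x^*$ be an optimum, $x$ the current point and $\Delta=x^*-x$. We do not try to make $\Delta$ small. We only reproduce what the network can detect about $\Delta$, and its nonlinear units detect $\Delta$ in just two ways.

First, an activation departs from its linearization only if some coordinate of its input moves substantially. That coordinate supplies a direction correlated with $\Delta$. A step in this direction brings $x$ closer to $x^*$, which can happen only $\poly(1/\epsilon)$ times.

Second, an inner product of two moving vectors, such as a query and a key, detects a quadratic form in $\Delta$. This form can be large even when $\Delta$ is almost orthogonal to every direction we have listed. We therefore learn a substitute $\Sigma$ for $\Delta\Delta^\top$ by matrix multiplicative weights. This takes logarithmically many updates. Because the loss and the softmax are averages, each update can be guessed with constant probability. Finally, we force $\Sigma$ to have small spectral norm. Then a random vector with covariance $\Sigma$ has almost the same effect on the loss as $\Delta$.

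For regression the second mechanism is unnecessary, and one randomized backward pass produces a correlated direction. This gives linear time.

\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} sets up notation and defines circuits. Section~\ref{sec:compile} writes the training loss as a circuit. Section~\ref{sec:model} builds a second-order model of a circuit, and Section~\ref{sec:search} searches with it. Section~\ref{sec:probe} treats regression. Section~\ref{sec:main} states the formal results, and Section~\ref{sec:conclusion} concludes. The appendix proves the corollaries and the lower bounds.

\section{Related Work}\label{sec:related}

\paragraph{Optimization of attention.}
The Newton analyses of \cite{dls23,dsx23,lswy23} are local. Global convergence is known for wide networks near a random initialization \cite{dll19,wlcc23,ace26}, and infinitely deep and wide transformers are studied in \cite{bhfp26}. Goel, Soltanolkotabi and Bartlett \cite{gsb26} prove fast global convergence for softmax self-attention of any depth, when the tokens are Gaussian and the labels follow a planted linear model. These works analyze gradient methods under assumptions on the width or the data. We make no such assumption, and we use much slower algorithms.

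\paragraph{Worst-case algorithms and hardness.}
The closest earlier result is due to Zhang, Lee, Wainwright and Jordan \cite{zlwj15}. They use random restarts to obtain an additive approximation scheme for feed-forward networks whose neurons above the first layer have incoming weights of bounded $\ell_1$ norm. Their class is incomparable to ours. It allows non-smooth activations, but it has no attention, and its networks can be sparsified to constant width. A matrix of spectral norm one can have full rank and rows of $\ell_1$ norm $\sqrt{\text{width}}$.

Optimization over the input of a network is studied in verification. Dvijotham et al.\ \cite{dsg18} solve it for one smooth hidden layer on a sufficiently small ball. Ataei \cite{ata26} proves hardness for an attention head over boxes and gives an exact algorithm for a fixed query. Froese et al.\ \cite{fghs26} prove parameterized hardness for ReLU networks. Norm-bounded classes similar to ours are standard in generalization theory \cite{bft17,egkz22}.

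\paragraph{Tools.}
Our progress measure for $x$ is that of the perceptron \cite{nov62}. Lemma~\ref{lem:mmw} is the standard bound for matrix multiplicative weights \cite{trw05,ak07}. Enumerating short descriptions of a solution underlies the approximation schemes of \cite{bh15}, and alternating between rounding and progress in a potential is familiar from \cite{bks14}. Low-rank updates are those of LoRA \cite{hsw22}. Our circuits resemble tensor programs \cite{yan19}, but their matrices are worst case. The role of $\ell_\infty$ norms in near-linearity appears in \cite{lzb20}. Definition~\ref{def:probe} is a nonlinear analogue of Pietsch domination \cite{pie67}. The hardness for kinks uses the standard link between Max-Cut and the $2\to1$ norm.

\section{Preliminary}\label{sec:prelim}

Section~\ref{sub:facts} collects standard facts, and Section~\ref{sub:circuit} defines circuits.

\paragraph{Notations.}
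For matrices, $\|A\|$ is the spectral norm, $\|A\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\tr(A^\top B)$. The entrywise product is $\circ$, and $\sm(z)=\exp(z)/\langle\exp(z),\one\rangle$. For a symmetric matrix, $\exp$ is the matrix exponential. The vectors $\xi$ and $\zeta$ have independent uniform $\pm1$ entries. We assume $R\ge2$ and $\epsilon,\delta\in(0,0.1)$. The letter $C$ denotes a quantity that depends only on the $R$ and $k$ of the given instance; it may change between occurrences.

We count real arithmetic operations. Evaluating an elementary function, an activation or its derivative costs one operation. A spectral decomposition costs cubic time. For regression, $Z$ includes the cost of one projection $\Pi_\X$ onto $\X$, which is linear for a ball.

\subsection{Basic Facts}\label{sub:facts}

\begin{fact}\label{fac:basic}
The following hold.
\begin{itemize}
\item Part 1 (Khintchine). $\E\langle c,\xi\rangle^4\le3\|c\|_2^4$ and $\|c\|_2\le2\E|\langle c,\xi\rangle|$.
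\item Part 2 (Golden--Thompson). $\tr\exp(P+Q)\le\tr(\exp(P)\exp(Q))$ for symmetric $P,Q$.
\item Part 3. If $\|u\|_2\le1$ and $\langle u,\Delta\rangle\ge\eta\ge0$, then $\|\Delta-\eta u\|_2^2\le\|\Delta\|_2^2-\eta^2$.
\item Part 4. If $\sigma$ is $R$-smooth, then $|\sigma_i(s+t)-\sigma_i(s)-\sigma_i'(s)t|\le Rt^2/2$.
\end{itemize}
\end{fact}

\begin{fact}\label{fac:softmax}
Let $p=\sm(z)$. The derivative of $\sm$ at $z$ in direction $u$ has $\ell_1$ norm at most $(\sum_jp_ju_j^2)^{1/2}\le\|u\|_\infty$. The second derivative in directions $u,w$ has $\ell_1$ norm at most $2\|u\|_\infty\|w\|_\infty$.
\end{fact}
\begin{proof}
Write $\bar u=u-\langle p,u\rangle\one$. The two derivatives are $p\circ\bar u$ and $p\circ(\bar u\circ\bar w-\langle p,\bar u\circ\bar w\rangle\one)$. Apply Cauchy--Schwarz with weights $p$.
\end{proof}

\subsection{Circuits}\label{sub:circuit}

For vectors $y,z$ cut into blocks $\alpha\in[H]$ and for $s\in\R^H$, define
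\begin{align*}
y\bullet z:=(\langle y^\alpha,z^\alpha\rangle)_{\alpha\in[H]},\qquad s\odot z:=(s_\alpha z^\alpha)_{\alpha\in[H]}.
\end{align*}
Both products are bilinear. They satisfy $\|y\bullet z\|_2\le\|y\|_2\|z\|_2$ and $\|s\odot z\|_2\le\|s\|_\infty\|z\|_2$. For $H=1$ they are the usual inner product and scalar multiplication.

\begin{definition}[$R$-bounded circuit]\label{def:circuit}
A circuit is a directed acyclic graph whose nodes $v$ hold vectors $y_v(x)$. The input node holds $x\in\R^d$. Every other node is one of the following gates, applied to its predecessors $y_1,y_2,\dots$.
\begin{itemize}
\item Affine: $c+\sum_jW_jy_j$, with any number of terms, where $\|c\|_2\le R$ and $\sum_j\|W_j\|\le R$.
\item Activation: $\sigma(y_1)$, where $\sigma$ is $R$-smooth and $\sigma(0)=0$.
\item Inner product: $y_1\bullet y_2$.
\item Scaling: $y_1\odot y_2$.
\end{itemize}
The output is a scalar $f(x)=y_{\out}(x)$. We assume that the output gate is an activation, appending the identity if needed. The depth is the length of the longest path. The size is the total dimension of the nodes plus the number of matrix entries.
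\end{definition}

\section{From Transformers to Circuits}\label{sec:compile}

This section reduces Definition~\ref{def:train} to minimizing a circuit whose bound does not depend on any dimension.

\begin{lemma}\label{lem:compile}
Consider an instance of Definition~\ref{def:train} of size $Z$.
\begin{itemize}
\item Part 1. For feasible $\bW,\bW'$, the loss of each sequence is at most $C$, and its values at $\bW$ and $\bW'$ differ by at most $C\max_W\|W-W'\|$.
\item Part 2. In time $\poly(Z,C/\epsilon)$ we can build a map $x\mapsto\bW(x)$ and a $(C/\epsilon^4)$-bounded circuit $f$ of depth $O(k)$ with the following properties. For every $x\in\R^d$, the weights $\bW(x)$ are feasible and $f(x)=L(\bW(x))$. Some $x^*$ with $\|x^*\|_2\le1$ has $f(x^*)\le\OPT+\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.}
Let $\psi(t)=1/(1+t)-1$. In an attention layer, put $p_{ij}=\sm_j(a_{ij})$, which does not depend on the weights, and $z_j=W_Vy_j$. Then
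\begin{align*}
s_{ij}&=(W_Qy_i)\bullet(W_Ky_j), & t_{ij}&=\exp(s_{ij})-\one,\\
\nu_i&=\sum_jp_{ij}(z_j+t_{ij}\odot z_j), & o_i&=\nu_i+\psi\Big(\sum_jp_{ij}t_{ij}\Big)\odot\nu_i
\end{align*}
computes the layer. A normalization layer is $y\mapsto\sqrt R\,y+\chi(y\bullet y)\odot y$ with one block, where $\chi(t)=(t+1/R)^{-1/2}-\sqrt R$. The loss of a token with target $b$ is $(y-b)\bullet(y-b)$.

Thus the loss is computed in $O(k)$ stages. Each stage applies sums of two vectors, convex combinations, the products $Wy$, $\bullet$ and $\odot$, or coordinatewise functions that vanish at $0$. Feasible matrices satisfy $\|W\|\le2R$.

We go through the stages in order. If the scores of a layer satisfy $\|s_{ij}\|_2\le C_1$, then $e^t-1$ is evaluated only on $[-C_1,C_1]$, and $\psi$ only on $[e^{-C_1}-1,e^{C_1}-1]$. The function $\chi$ is evaluated only on $[0,\infty)$. On these intervals the first two derivatives are bounded in terms of $C_1$ and $R$.

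Hence each stage maps bounded arguments to bounded values and is Lipschitz on them. Here vectors carry the Euclidean norm, matrices carry the spectral norm, and the arguments of a convex combination carry the maximum of their norms. No constant involves a dimension, $H$ or $T$. Induction over the stages proves Part 1.

{\bf Proof of Part 2.}
Take optimal weights, and keep only the top $r$ singular values of each $W-W^0$. The weights stay feasible, and each matrix moves by at most $R/\sqrt r$ in spectral norm. By Part 1, for $r=\lceil(CR/\epsilon)^2\rceil$ the loss grows by at most $\epsilon$.

There are at most $4k$ matrices. Cut the vector $\sqrt{8kr}\,x$ into pieces, assigning pieces $u_1,v_1,\dots,u_r,v_r$ to each matrix $W$. Set
\begin{align*}
M:=\sum_{j=1}^ru_jv_j^\top,\qquad W(x):=W^0+\frac{2\rho_W}{1+\|M\|_F^2}\,M.
\end{align*}
Since $2t/(1+t^2)\le1$, the matrix $W(x)$ is always feasible. The function $2t/(1+t^2)$ maps $[0,1]$ onto $[0,1]$, so every feasible update of rank at most $r$ comes from an $M$ with $\|M\|_F\le1$. The singular value decomposition of $M$ gives pieces of norm at most $1$. There are at most $8kr$ pieces in total, so the truncated optimum is $\bW(x^*)$ for some $x^*$ with $\|x^*\|_2\le1$.

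It remains to express multiplication by $W(x)$ with gates. We have
\begin{gather*}
\|M\|_F^2=\sum_{i,j}\langle u_i,u_j\rangle\langle v_i,v_j\rangle,\qquad My=\sum_j\langle v_j,y\rangle u_j,\\
W(x)y=W^0y+2\rho_W\big(My+\psi(\|M\|_F^2)\odot My\big).
\end{gather*}
These formulas have constant depth, and their affine gates have total norm at most $Cr^2$. Here $\psi$ is evaluated only on $[0,\infty)$. Substitute the formulas into the stages of Part 1.

Finally, extend $e^t-1$, $\psi$ and $\chi$ by their tangent lines outside the intervals on which they are evaluated. This makes them $C$-smooth. It changes no value of the circuit, because $\bW(x)$ is always feasible.
\end{proof}

\section{A Second-Order Model}\label{sec:model}

In Sections~\ref{sec:model} and~\ref{sec:search}, $f$ is an $R$-bounded circuit of depth $k$ and size $Z$. Section~\ref{sub:model} defines a prediction for $f(x+\Delta)$ that uses a matrix $\Sigma$ in place of $\Delta\Delta^\top$. Section~\ref{sub:round} finds a point that attains the prediction.

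\subsection{The Model and Its Error}\label{sub:model}

\begin{definition}\label{def:model}
Given $x\in\R^d$ and a symmetric $\Sigma\in\R^{d\times d}$, assign a vector $m_v$ and a matrix $A_v$ to each node as follows.
\begin{itemize}
\item Input: $m_v=x$ and $A_v=I$.
\item Affine: $m_v=c+\sum_jW_jm_j$ and $A_v=\sum_jW_jA_j$.
\item Activation: $m_v=\sigma(m_1)$ and $A_v=\diag(\sigma'(m_1))A_1$.
\item Scaling: $m_v=m_1\odot m_2$ and $A_v\Delta=m_1\odot(A_2\Delta)+(A_1\Delta)\odot m_2$.
\item Inner product: $m_v=m_1\bullet m_2+(\langle Q_{v,\alpha},\Sigma\rangle)_{\alpha}$ and $A_v\Delta=m_1\bullet(A_2\Delta)+(A_1\Delta)\bullet m_2$.
\end{itemize}
Here $Q_{v,\alpha}$ is the symmetric part of $(A_1^\alpha)^\top A_2^\alpha$, and $A^\alpha$ consists of the rows of $A$ in block $\alpha$.
\end{definition}

Set $\Gamma:=(3R)^{2^k}$ and $\Lambda:=4\Gamma^3(4\Gamma)^k$.

\begin{definition}[Tests]\label{def:tests}
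Give the edges into a gate the coefficients $\|W_j\|$ for an affine gate, $R$ for an activation, and $2\Gamma$ for each argument of a product. Let $w_v$ be the sum, over paths from $v$ to the output, of the product of the coefficients on the path. Thus $w_{\out}=1$, and one backward pass computes all $w_v$.

Let $B_v:=A_1/\Gamma$ at activation and scaling gates, and $B_v:=0$ elsewhere. Let $Q_{v,\zeta}:=\Gamma^{-2}\sum_\alpha\zeta_\alpha Q_{v,\alpha}$ at inner product gates, and $Q_{v,\zeta}:=0$ elsewhere. The \emph{test distribution} $\pi$ draws $v$ with probability proportional to $w_v$, draws signs $\zeta$, and returns $(B,Q)=(B_v,Q_{v,\zeta})$.
\end{definition}

\begin{lemma}\label{lem:model}
Suppose that $\|x\|_2\le2$, $\Sigma\succeq0$ and $\tr\Sigma\le1$.
\begin{itemize}
\item Part 1. We have $\|B_v\|\le1$ and $\|Q_{v,\zeta}\|\le1$ for all $v$ and $\zeta$.
\item Part 2. For every $\Delta$ with $\|\Delta\|_2\le1$,
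\begin{align*}
|f(x+\Delta)-m_{\out}|\le\Lambda\cdot\E_{\pi}\big[\|B\Delta\|_\infty+|\langle Q,\Delta\Delta^\top-\Sigma\rangle|\big].
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.}
The matrix $\sum_\alpha\zeta_\alpha Q_{v,\alpha}$ is the symmetric part of $A_1^\top DA_2$ for a diagonal sign matrix $D$. Its norm is therefore at most $\|A_1\|\|A_2\|$. Choosing the signs suitably gives $\sum_\alpha|\langle Q_{v,\alpha},\Sigma\rangle|\le\|A_1\|\|A_2\|$.

Let $\Gamma_\ell$ bound $\|y_v(x+\Delta)\|_2$, $\|m_v\|_2$ and $\|A_v\|$ at all nodes of depth at most $\ell$, for all $\|\Delta\|_2\le1$. We can take $\Gamma_0=\max\{3,R\}$. Inspecting the four gates shows that we can take $\Gamma_{\ell+1}=2\Gamma_\ell^2$. Hence all these quantities are at most $(2\Gamma_0)^{2^k}\le\Gamma$, and Part 1 follows.

{\bf Proof of Part 2.}
Write $y_v=y_v(x+\Delta)$ and $\wh y_v=m_v+A_v\Delta$, so that $\|\wh y_v\|_2\le2\Gamma$. Define
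\begin{align*}
e_v:=\|y_v-\wh y_v\|_2,\qquad \tau_v:=\|B_v\Delta\|_\infty+\E_\zeta|\langle Q_{v,\zeta},\Delta\Delta^\top-\Sigma\rangle|.
\end{align*}
At the input, $e_v=0$. At an affine gate, $e_v\le\sum_j\|W_j\|e_j$. At an activation, Part 4 of Fact~\ref{fac:basic} gives
\begin{align*}
e_v\le Re_1+\tfrac R2\|A_1\Delta\|_\infty\|A_1\Delta\|_2\le Re_1+\Gamma^3\tau_v.
\end{align*}
At either product gate, replacing $y_1,y_2$ by $\wh y_1,\wh y_2$ changes the value by at most $2\Gamma(e_1+e_2)$. For a scaling gate, the remaining error is
\begin{align*}
\|\wh y_1\odot\wh y_2-\wh y_v\|_2=\|(A_1\Delta)\odot(A_2\Delta)\|_2\le\Gamma^2\tau_v.
\end{align*}
For an inner product gate, it is
\begin{align*}
\|\wh y_1\bullet\wh y_2-\wh y_v\|_2=\big\|(\langle Q_{v,\alpha},\Delta\Delta^\top-\Sigma\rangle)_\alpha\big\|_2\le2\Gamma^2\tau_v,
\end{align*}
where the last step uses Part 1 of Fact~\ref{fac:basic}.

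So each $e_v$ is at most $\Gamma^3\tau_v$ plus the errors of the predecessors, weighted by the edge coefficients. Unrolling gives $e_{\out}\le\Gamma^3\sum_vw_v\tau_v$. The output gate is an activation, so $|A_{\out}\Delta|\le R\Gamma\tau_{\out}$. Therefore
\begin{align*}
|f(x+\Delta)-m_{\out}|\le2\Gamma^3\sum_vw_v\tau_v.
\end{align*}
The coefficients into any gate sum to at most $4\Gamma$. Hence $\sum_vw_v\le\sum_{j=0}^k(4\Gamma)^j\le2(4\Gamma)^k$, which completes the proof.
\end{proof}

\subsection{Rounding}\label{sub:round}

Write $\Sigma=\sum_i\lambda_iq_iq_i^\top$, with orthonormal $q_i$ and $\lambda_1\ge\dots\ge\lambda_d\ge0$. Define the random vector $g(\Sigma):=\sum_i\xi_i\sqrt{\lambda_i}\,q_i$.

\begin{lemma}\label{lem:round}
Under the conditions of Lemma~\ref{lem:model}, suppose that $\|\Sigma\|\le2\theta^2$ for some $\theta\in(0,1)$. Then $|f(x+g(\Sigma))-m_{\out}|\le8\Lambda\sqrt\theta$ with probability at least $1/2$.
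\end{lemma}
\begin{proof}
Let $g=g(\Sigma)$. We have $\|g\|_2^2=\tr\Sigma\le1$ and $\|\Sigma\|_F^2\le\|\Sigma\|\tr\Sigma\le2\theta^2$. Fix a test $(B,Q)$. By Part 1 of Fact~\ref{fac:basic},
\begin{align*}
\E\|Bg\|_\infty^4\le\sum_j\E(Bg)_j^4\le3\sum_j(B\Sigma B^\top)_{jj}^2\le3\|\Sigma\|_F^2\le6\theta^2.
\end{align*}
Expanding in the signs gives
\begin{align*}
\E\langle Q,gg^\top-\Sigma\rangle^2=2\sum_{i\ne j}\lambda_i\lambda_j(q_i^\top Qq_j)^2\le2\|\Sigma\|\sum_i\lambda_i\|Qq_i\|_2^2\le4\theta^2.
\end{align*}
Now apply Lemma~\ref{lem:model} with $\Delta=g$. The expected error is at most $\Lambda(6^{1/4}\sqrt\theta+2\theta)\le4\Lambda\sqrt\theta$. Markov's inequality finishes the proof.
\end{proof}

\section{Randomized Search}\label{sec:search}

Section~\ref{sub:rule} gives the update rule. Section~\ref{sub:success} shows that one run reproduces the value of any fixed point of the unit ball with inverse polynomial probability.

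\subsection{Update Rule}\label{sub:rule}

For a symmetric matrix $P$, let $\Sigma(P):=\exp(P)/(1+\tr\exp(P))$. This matrix is positive semidefinite and has trace below $1$. Set
\begin{align*}
\theta:=\Big(\frac{\epsilon}{10\Lambda}\Big)^2,\qquad N_1:=\lfloor\theta^{-2}\rfloor,\qquad N_2:=(N_1+1)\lfloor4\theta^{-4}\ln(1+d)\rfloor.
\end{align*}

\begin{definition}[One run]\label{def:run}
Start from $x=0$ and $P=0$, and perform $N_1+N_2+1$ rounds. In each round, let $\Sigma=\Sigma(P)$, compute the model at $(x,\Sigma)$, and record the \emph{candidate} $x+g(\Sigma)$. Then draw a uniform sign $s$ and make one of three moves, chosen uniformly.
\begin{itemize}
\item Vector move: draw $u$ uniformly from the list $\mathcal U$ consisting of $q_1$ and the nonzero rows of all $B_v$. Set $x\gets x+s\theta u$ and $P\gets0$.
\item Spectral move: set $P\gets P-\frac{\theta^2}2q_1q_1^\top$.
\item Quadratic move: draw $(B,Q)\sim\pi$ and set $P\gets P+\frac{\theta^2}2sQ$.
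\end{itemize}
\end{definition}

\begin{lemma}[Matrix multiplicative weights \cite{trw05,ak07}]\label{lem:mmw}
Let $\|\Delta\|_2\le1$, $P_0=0$ and $P_{t+1}=P_t+\frac{\theta^2}2Q_t$. Suppose that for $0\le t<N$ the matrix $Q_t$ is symmetric, $\|Q_t\|\le1$ and $\langle Q_t,\Delta\Delta^\top-\Sigma(P_t)\rangle\ge\theta^2$. Then $N\le4\theta^{-4}\ln(1+d)$.
\end{lemma}
\begin{proof}
Let $\Phi(P)=\ln(1+\tr\exp(P))-\Delta^\top P\Delta$. Then $\Phi(0)=\ln(1+d)$. Also $\Phi\ge0$, because $\Delta^\top P\Delta\le\max\{0,\lambda_{\max}(P)\}$. Put $\eta=\theta^2/2$. By Golden--Thompson and $\exp(\eta Q_t)\preceq I+\eta Q_t+\eta^2I$,
\begin{align*}
1+\tr\exp(P_{t+1})\le(1+\tr\exp(P_t))\,\big(1+\eta\langle Q_t,\Sigma(P_t)\rangle+\eta^2\big).
\end{align*}
Hence $\Phi(P_{t+1})\le\Phi(P_t)-\eta\theta^2+\eta^2=\Phi(P_t)-\theta^4/4$.
\end{proof}

\subsection{Success Probability}\label{sub:success}

\begin{lemma}\label{lem:search}
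Fix $x^*$ with $\|x^*\|_2\le1$. With probability at least
\begin{align*}
p_0:=\tfrac12(6Z+6)^{-N_1}(\theta/24)^{N_2}\ge Z^{-O((\Lambda/\epsilon)^{14})},
\end{align*}
one run records a candidate $\wt x$ with $|f(\wt x)-f(x^*)|\le\epsilon$. A run takes time $\poly(Z,\Lambda/\epsilon)$.
\end{lemma}

\begin{proof}
Write $\Delta=x^*-x$. We will call certain moves \emph{correct}. Correct moves never increase $\|\Delta\|_2$. So, as long as all moves are correct, we have $\|\Delta\|_2\le1$ and $\|x\|_2\le2$, and Lemma~\ref{lem:model} applies. In each round, take the first of the following cases that holds.

{\bf Case 1.} Some $u\in\mathcal U$ has $|\langle u,\Delta\rangle|>\theta$. A vector move with $s\langle u,\Delta\rangle>\theta$ is correct. Since $|\mathcal U|\le Z+1$, such a move has probability at least $1/(6Z+6)$. By Part 3 of Fact~\ref{fac:basic}, it decreases $\|\Delta\|_2^2$ by at least $\theta^2$.

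{\bf Case 2.} We have $\|\Sigma\|>2\theta^2$. The spectral move is correct, and it has probability $1/3$. Since Case 1 fails and $q_1\in\mathcal U$,
\begin{align*}
\langle-q_1q_1^\top,\Delta\Delta^\top-\Sigma\rangle=\|\Sigma\|-\langle q_1,\Delta\rangle^2\ge\theta^2.
\end{align*}

{\bf Case 3.} We have $\E_\pi|\langle Q,\Delta\Delta^\top-\Sigma\rangle|>\theta$. The random variable here is at most $2$, so it exceeds $\theta/2\ge\theta^2$ with probability at least $\theta/4$. A quadratic move with $\langle sQ,\Delta\Delta^\top-\Sigma\rangle\ge\theta^2$ is correct. Such a move has probability at least $\theta/24$.

{\bf Case 4.} None of the above holds. Then $\|B_v\Delta\|_\infty\le\theta$ for all $v$, and Lemma~\ref{lem:model} gives $|f(x^*)-m_{\out}|\le2\Lambda\theta$. By Lemma~\ref{lem:round}, with probability at least $1/2$ the candidate $\wt x$ of this round satisfies
\begin{align*}
|f(\wt x)-f(x^*)|\le8\Lambda\sqrt\theta+2\Lambda\theta\le\epsilon.
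\end{align*}

A sequence of correct moves contains at most $N_1$ vector moves. They split it into at most $N_1+1$ stretches. In each stretch, $\Delta$ is fixed and $P$ starts at $0$. By Lemma~\ref{lem:mmw}, the sequence contains at most $N_2$ other moves in total. So correct moves must lead to Case 4 within $N_1+N_2$ steps.

The probability bounds in Cases 1--3 hold conditionally on the past. By backward induction on the remaining number of moves of each kind, the run reaches Case 4 through correct moves with probability at least $(6Z+6)^{-N_1}(\theta/24)^{N_2}$. Finally, $d\le Z$ gives $\ln(1/p_0)=O(\theta^{-6}\ln(1/\theta)\ln Z)=O(\theta^{-7}\ln Z)$.
\end{proof}

\section{Randomized Backpropagation}\label{sec:probe}

We turn to Definition~\ref{def:reg}. Section~\ref{sub:probe} constructs a random substitute for the gradient that detects every change in the output, however distant its cause. Section~\ref{sub:walk} uses it in a random walk.

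\subsection{Probes}\label{sub:probe}

\begin{definition}\label{def:probe}
Let $G$ be a map on a set $\mathcal Y$. A \emph{$\kappa$-probe} for $G$ takes $y\in\mathcal Y$ and a vector $w$, and returns a random vector $v$ with $\|v\|_2\le\kappa\|w\|_2$ such that
\begin{align*}
\E\langle v,y'-y\rangle^2\ge\langle w,G(y')-G(y)\rangle^2\qquad\text{for all }y'\in\mathcal Y.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:probe}
The map $F$ of Definition~\ref{def:reg} has a $\kappa$-probe on $\X$, where $\kappa$ depends only on $R$ and $k$. The probe runs in time $O(Z)$.
\end{lemma}

\begin{proof}
By Fact~\ref{fac:softmax}, each layer has Lipschitz constant at most $R+R^3+R^2\le2R^3$. So, as $x$ ranges over $\X$, every layer input and every activation input ranges over a set of diameter at most $D:=2R^2(2R^3)^k$. Write $\Delta=y'-y$, where $\|\Delta\|_2\le D$.

{\bf Linear maps.} For $G(y)=Sy$, return $S^\top w$.

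{\bf Activations.} For $G=\sigma$, return $v=\sqrt2\,w\circ(\sigma'(y)+\frac{RD}2\xi)$. Its norm is at most $\sqrt2R(1+D/2)\|w\|_2$. Let $c_1=\langle w\circ\sigma'(y),\Delta\rangle$ and $c_2=\frac{RD}2\|w\circ\Delta\|_2$. Then
\begin{align*}
|\langle w,\sigma(y')-\sigma(y)\rangle|\le|c_1|+\frac R2\sum_i|w_i|\Delta_i^2\le|c_1|+c_2,
\end{align*}
where the first step uses Part 4 of Fact~\ref{fac:basic} and the second uses Cauchy--Schwarz. On the other hand, $\E\langle v,\Delta\rangle^2=2(c_1^2+c_2^2)\ge(|c_1|+c_2)^2$.

{\bf Softmax units.} Let $G(y)=V^\top\sm(Ky+a)$ and $p^t=\sm(K(y+t\Delta)+a)$. Draw $j\sim p^0$ and return $Re^{RD}\|w\|_2K_j$, where $K_j$ is row $j$ of $K$. For $t\in[0,1]$ we have $p^t\le e^{2RD}p^0$ entrywise. Integrating Fact~\ref{fac:softmax} over $t$ gives the required bound:
\begin{align*}
|\langle w,G(y')-G(y)\rangle|\le R\|w\|_2\|p^1-p^0\|_1\le Re^{RD}\|w\|_2\Big(\sum_jp^0_j\langle K_j,\Delta\rangle^2\Big)^{1/2}.
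\end{align*}

{\bf Sums.} For $G_1+G_2+G_3$, call the three probes and return $\sqrt3\sum_j\xi_jv_j$ with fresh signs. Then $\E\langle v,\Delta\rangle^2=3\sum_j\E\langle v_j,\Delta\rangle^2$, which suffices by Cauchy--Schwarz.

{\bf Compositions.} For $y\mapsto G_2(G_1(y))$, call the probe of $G_2$ on $(G_1(y),w)$ to get $w'$. Then call the probe of $G_1$ on $(y,w')$. Conditioning on $w'$ shows that this is a $\kappa_1\kappa_2$-probe.

These rules build a probe for $F$ from one forward pass and one backward pass.
\end{proof}

\subsection{A Walk with Random Step Sizes}\label{sub:walk}

\begin{definition}[One walk]\label{def:walk}
Let $\beta:=\epsilon/\kappa$ and $N:=\lceil16R^2/\beta^2\rceil$. Start at any $x\in\X$ and take $N$ steps, stopping if $F(x)=b$. In each step, call the probe at $x$ with $w=(F(x)-b)/\|F(x)-b\|_2$ to get $v$. Draw a uniform sign $s$, and draw an integer $j\ge0$ with probability $2^{-j-1}$. Set
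\begin{align*}
x\gets\Pi_\X\big(x+s\,2^{j-1}\beta\,v/\kappa\big).
\end{align*}
\end{definition}

\begin{lemma}\label{lem:walk}
With probability at least $16^{-N}$, the walk visits a point with $\|F(x)-b\|_2\le\OPT+\epsilon$.
\end{lemma}

\begin{proof}
Call such a point good, and let $x^*$ be a minimizer. We prove the following claim by induction on the integer $t\ge0$. From any $x\in\X$ with $\|x^*-x\|_2^2\le t\beta^2/4$, the walk visits a good point within $t$ steps with probability at least $16^{-t}$. The lemma is the case $t=N$.

The claim is clear if $x$ is good, which covers $t=0$. Otherwise
\begin{align*}
\langle w,F(x)-F(x^*)\rangle\ge\|F(x)-b\|_2-\|F(x^*)-b\|_2>\epsilon.
\end{align*}
So $c:=|\langle v/\kappa,x^*-x\rangle|$ satisfies $\E c^2\ge\beta^2$. It follows that $\Pr[c\ge2^{i-1}\beta]\ge8^{-i}/4$ for some integer $i\ge0$. Indeed, if this failed for every $i$, then
\begin{align*}
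\E c^2\le\frac{\beta^2}4+\sum_{i\ge0}4^i\beta^2\Pr[c\ge2^{i-1}\beta]\le\frac{3\beta^2}4.
\end{align*}

Consider the event that $j=i$, that $c\ge2^{i-1}\beta$, and that $s$ is the sign of $\langle v,x^*-x\rangle$. Its probability is at least $16^{-(i+1)}\ge16^{-4^i}$. On this event, $\|x^*-x\|_2^2$ drops by at least $4^i\beta^2/4$. This follows from Part 3 of Fact~\ref{fac:basic}, since projection does not increase the distance to $x^*$. In particular $t\ge4^i$, and the claim for $t-4^i$ completes the induction.
\end{proof}

\section{Main Results}\label{sec:main}

Algorithm~\ref{alg:main} repeats the two searches and keeps the best point found.

\begin{algorithm}[!ht]
\caption{Global optimization by restarts.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Train}{$\epsilon,\delta$}\Comment{Theorem~\ref{thm:train}}
\State Build $f$ and $\bW(\cdot)$ with accuracy $\epsilon/2$ \Comment{Lemma~\ref{lem:compile}}
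\State Perform $\lceil p_0^{-1}\ln(1/\delta)\rceil$ independent runs with accuracy $\epsilon/2$ \Comment{Definition~\ref{def:run}}
\State \Return $\bW(\wt x)$, where $\wt x$ is the candidate with the smallest value of $f$
\EndProcedure
\Procedure{Regress}{$\epsilon,\delta$}\Comment{Theorem~\ref{thm:reg}}
\State Perform $\lceil16^N\ln(1/\delta)\rceil$ independent walks \Comment{Definition~\ref{def:walk}}
\State \Return the visited point with the smallest residual
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Formal version of Theorem~\ref{thm:train_inf}]\label{thm:train}
For every instance of Definition~\ref{def:train} of size $Z$, the procedure \textsc{Train} returns feasible weights $\wt\bW$ with $\Pr[L(\wt\bW)\le\OPT+\epsilon]\ge1-\delta$. Its running time is
\begin{align*}
Z^{(C/\epsilon)^{c_k}}\cdot\log(1/\delta),
\end{align*}
where $c_k=2^{O(k)}$ and $C$ depends only on $R$ and $k$.
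\end{theorem}

\begin{proof}
We combine Lemmas~\ref{lem:compile} and~\ref{lem:search}.
\begin{itemize}
\item Feasibility: by Lemma~\ref{lem:compile}, $\bW(x)$ is feasible for every $x$, and its loss is $f(x)$.
\item Accuracy: some $x^*$ in the unit ball has $f(x^*)\le\OPT+\epsilon/2$. By Lemma~\ref{lem:search}, each run records a candidate of value at most $\OPT+\epsilon$ with probability at least $p_0$. So all runs fail with probability at most $\delta$.
\item Time: the circuit has bound $C/\epsilon^4$, depth $O(k)$ and size $\poly(Z,C/\epsilon)$. Hence $\Lambda=(C/\epsilon)^{2^{O(k)}}$, and the bound on $p_0$ gives the stated time.\qedhere
\end{itemize}
\end{proof}

The same proof applies to Definition~\ref{def:att}, whose loss is built from the operations in Lemma~\ref{lem:compile}. It gives additive error $\epsilon n$ when the rows of $A_1,A_2,A_3,B$ have norm at most $R$ and we constrain $\|X\|_F,\|Y\|_F\le R$.

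\begin{corollary}[Proper agnostic learning]\label{cor:learn}
Fix $R$, $k$ and $\epsilon$. Consider any distribution on labeled sequences whose tokens and targets have norm at most $R$. With probability $1-\delta$, we can find feasible weights whose expected loss is within $\epsilon$ of the best feasible weights. The time and the number of samples are polynomial in the model size, $T$ and $\log(1/\delta)$.
\end{corollary}

\begin{theorem}[Formal version of Theorem~\ref{thm:reg_inf}]\label{thm:reg}
Consider an instance of Definition~\ref{def:reg}. Let $Z$ be the number of nonzero matrix entries, plus the sum of all dimensions, plus the cost of $\Pi_\X$. The procedure \textsc{Regress} runs in time $Z\cdot2^{C/\epsilon^2}\log(1/\delta)$ and returns $\wt x\in\X$ with
\begin{align*}
\Pr\big[\|F(\wt x)-b\|_2\le\OPT+\epsilon\big]\ge1-\delta.
\end{align*}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:probe}, each step costs $O(Z)$, and $N\le C/\epsilon^2$. By Lemma~\ref{lem:walk}, all walks fail with probability at most $\delta$.
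\end{proof}

In Definition~\ref{def:two}, the spectral bounds force the residual to vary by only $O(1/n)$ for fixed $R$. We can solve that problem at this finer scale.

\begin{corollary}[Two-layer regression]\label{cor:two}
With probability $1-\delta$, Definition~\ref{def:two} can be solved to additive error $\epsilon/n$ in time
\begin{align*}
(\nnz(A_1)+\nnz(A_2)+n+m+d)\cdot2^{C/\epsilon^2}\log(1/\delta).
\end{align*}
\end{corollary}

For well-conditioned realizable problems, the search supplies the warm start that a local method needs.

\begin{corollary}[High precision]\label{cor:exact}
In Definition~\ref{def:reg}, suppose that $F(x^*)=b$ for some $x^*\in\X$. Suppose also that $\|F(x)-b\|_2\ge\mu\|x-x^*\|_2$ on $\X$ for a given $\mu\in(0,1)$. With probability $1-\delta$, we can find $\wt x$ with $\|\wt x-x^*\|_2\le\epsilon$ in time $Z\cdot(2^{C/\mu^4}\log(1/\delta)+C\mu^{-2}\log(1/\epsilon))$.
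\end{corollary}

In the lower bounds, $\sigma:\R\to\R$ is a fixed polynomial-time computable function and $t_0$ is rational. Every neuron applies $t\mapsto\sigma(t_0+t)-\sigma(t_0)$, and $R$ is a constant that depends on $\sigma$ and $t_0$. Gap-ETH is stated in Appendix~\ref{app:lower}.

\begin{theorem}[Formal version of Theorem~\ref{thm:lower_inf}]\label{thm:lower}
Consider regression with $k=1$ over the unit ball, and training with $k=4$.
\begin{itemize}
\item Part 1. Suppose that $\sigma$ is $R$-smooth and that $\sigma''(t_0)$ exists and is nonzero. Under Gap-ETH, additive error $\epsilon$ cannot be reached in time $\poly(Z)2^{o(1/\epsilon^2)}$ for regression, or in time $\poly(Z)2^{o(1/\epsilon)}$ for training. The guarantee of Corollary~\ref{cor:two} cannot be reached in time $\poly(Z)2^{o(1/\epsilon^2)}$ either, even when $h$ is the identity. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, none of the three problems can be solved in time $\poly(Z,1/\epsilon)$.
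\item Part 2. Suppose instead that $\sigma$ is Lipschitz and has distinct one-sided derivatives at $t_0$. There is $\epsilon_0>0$ such that estimating $\OPT$ within $\epsilon_0$ is NP-hard, for both regression and training. The same holds for the model $\|\sm(A_2\mathrm{ReLU}(A_1x))-b\|_2$ of \cite{dsx23} with all norms bounded by a constant.
\end{itemize}
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We have shown that bounded norms and smooth activations make softmax models of any fixed depth globally tractable. Training a transformer admits a polynomial-time additive approximation scheme. Multi-layer regression admits a linear-time scheme whose dependence on $\epsilon$ is optimal under Gap-ETH. A single kink in the activation makes both problems NP-hard to approximate.

Two questions remain. For training, our upper bound $Z^{\poly(1/\epsilon)}$ does not match our lower bound $2^{\Omega(1/\epsilon)}$, and we do not know whether the exponent of $Z$ can be made independent of $\epsilon$. We also do not know the right dependence on $R$ and $k$.

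\appendix

\paragraph{Roadmap.}
Appendix~\ref{app:cor} proves the three corollaries. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Let $p$ be the number of parameters. By Part 1 of Lemma~\ref{lem:compile}, the loss of a sequence is bounded by $C$ and is $C$-Lipschitz in the weights. The feasible set has an $(\epsilon/(16C))$-net of size $(C'/\epsilon)^p$, where $C'$ depends only on $R$ and $k$.

Apply Hoeffding's inequality and a union bound over the net. With $O(C^2\epsilon^{-2}(p\log(C'/\epsilon)+\log(1/\delta)))$ samples, the empirical and expected losses agree within $\epsilon/4$ on the whole feasible set, with probability $1-\delta/2$. Now use Theorem~\ref{thm:train} with parameters $\epsilon/2$ and $\delta/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
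Let $\phi(t)=\sqrt n\ln(t/\sqrt n)$. Consider the four layers
\begin{align*}
x&\mapsto(A_1x,\exp(A_1x)), & (z,u)&\mapsto z-\frac{\one}{\sqrt n}\,\phi\Big(\frac{\langle u,\one\rangle}{\sqrt n}\Big),\\
z'&\mapsto A_2\exp(z'), & y&\mapsto n\,h(y/n).
\end{align*}
The second layer outputs $z'=\ln(n\sm(A_1x))$. So the composition is $n\,h(A_2\sm(A_1x))$.

For $\|x\|_2\le R$, the exponentials are evaluated on $[-2R^2,2R^2]$, and $\phi$ is evaluated on $[\sqrt ne^{-R^2},\sqrt ne^{R^2}]$. On these intervals their first two derivatives are at most $e^{2R^2}$ in absolute value. Extend them by tangent lines outside. The map $y\mapsto n\,h(y/n)$ is $R$-smooth.

We have thus built an instance of Definition~\ref{def:reg} with $k=4$ and norm bound $e^{2R^2}$. Apply Theorem~\ref{thm:reg} with target $nb$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
By Fact~\ref{fac:softmax} and the chain rule, both $F$ and its Jacobian $J$ are $C_1$-Lipschitz, for some $C_1=C_1(R,k)\ge10$. Theorem~\ref{thm:reg} with accuracy $\mu^2/(2C_1)$ gives $x\in\X$ with $\|x-x^*\|_2\le\mu/(2C_1)$.

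At any such point, the residual $r=F(x)-b$ satisfies
\begin{align*}
\|r-J(x)(x-x^*)\|_2\le\tfrac{C_1}2\|x-x^*\|_2^2\le\tfrac14\|r\|_2.
\end{align*}
Hence $\langle J(x)^\top r,x-x^*\rangle\ge\frac34\|r\|_2^2$. The step $x^+=\Pi_\X(x-C_1^{-2}J(x)^\top r)$ therefore gives
\begin{align*}
\|x^+-x^*\|_2^2\le\|x-x^*\|_2^2-\frac{\|r\|_2^2}{2C_1^2}\le\Big(1-\frac{\mu^2}{2C_1^2}\Big)\|x-x^*\|_2^2.
\end{align*}
Repeat this step $O(C_1^2\mu^{-2}\log(1/\epsilon))$ times, at cost $O(Z)$ each.
\end{proof}

\section{Lower Bounds}\label{app:lower}

The lower bounds concern ordinary randomized Turing machines. All numbers below can be rounded to $O(\log n)$ bits without affecting the gaps. We use two published results and one hypothesis.

\begin{fact}[\cite{almss98,py91}]\label{fac:pcp}
There are constants $D_0$ and $\gamma>0$ for which the following problem is NP-hard. Given a 3-CNF formula with $m$ clauses in which each variable occurs at most $D_0$ times, decide whether it is satisfiable or every assignment violates at least $\gamma m$ clauses.
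\end{fact}

Gap-ETH \cite{din16,mr17}, in its bounded-occurrence form, asserts that for some $D_0$ and $\gamma$ this problem needs randomized time $2^{\Omega(m)}$.

\begin{fact}[\cite{bk99}]\label{fac:cut}
For some constant $\gamma'>0$, it is NP-hard to estimate the maximum cut of a $3$-regular graph within a factor $1+\gamma'$.
\end{fact}

Our regression instances have the form $F(x)=Sx+W\bar\sigma(Ux)$, with $\bar\sigma(t)=\sigma(t_0+t)-\sigma(t_0)$ and a target of bounded norm. Two neurons compute the function $G(t):=\bar\sigma(t)+\bar\sigma(-t)$.

Each such instance is also a training instance, with the squared residual as its loss. Take the single token $1\in\R$. A linear layer with reference $0$ and radius $1$ maps it to an arbitrary $x$ in the unit ball. A frozen linear layer produces $(x,Sx)$. A frozen feed-forward layer adds $(0,W\bar\sigma(Ux))$. A last frozen linear layer keeps the second component.

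\subsection{Smooth Activations}

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:lower}]
{\bf Step 1: linear equations.}
Take a formula as in Fact~\ref{fac:pcp}, with three literals per clause and repetitions allowed. Add two fresh variables per clause. Let $n$ be the total number of variables, so that $2m\le n\le5m$.

Define $M\in\R^{m\times n}$ by letting $(Mz)_j$ be the sum of the three literals $\pm z_i$ of clause $j$ and its two fresh variables. Then $\|M\|\le\sqrt{5D_0}$. If the formula is satisfiable, then $Mz=\one$ for some $z\in\{\pm1\}^n$.

Conversely, let $z\in\R^n$ and $t\in\R$. Suppose that a clause has $(Mz)_j\ge1/2$, and that all its variables, including the fresh ones, satisfy $|z_i^2-t|\le10^{-3}$. We claim that the signs of $z$ satisfy this clause. The largest of the five magnitudes is some $\omega\ge0.1$. All five are then at least $\sqrt{\omega^2-0.002}\ge0.8\omega$. If all three literals were negative, the sum would be at most $-2.4\omega+2\omega<0$, a contradiction.

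{\bf Step 2: two instances.}
Let $a=1/\sqrt n$. The regression instance has the residual
\begin{align*}
r'_i=\frac{G(x_i)-G(a)}{\sigma''(t_0)}\quad(i\in[n]),\qquad r''=Mx-a\one.
\end{align*}
For the two-layer instance, the softmax has $2n$ coordinates. Take
\begin{align*}
A_1x=(x,-x),\qquad A_2(p,q)=\tfrac12(p+q,\,M(p-q)),\qquad b=\tfrac1{2n}(\one,\tanh(a)\one).
\end{align*}
We work over the unit ball; dividing $A_1$ by $R$ gives radius $R$. Let $\nu=\frac1n\sum_i\cosh x_i$, which lies in $[1,1+1/n]$. Then $2n$ times the residual is
\begin{align*}
r'_i=\frac{\cosh x_i}\nu-1,\qquad r''=\frac{M\sinh(x)}\nu-\tanh(a)\one.
\end{align*}
If the formula is satisfiable, then $x=az$ has zero residual in both instances.

{\bf Step 3: soundness.}
Let $K_0=20D_0/\gamma$ and $c=10^{-4}/\sqrt{K_0}$. Suppose that $\|x\|_2\le1$ and $\|(r',r'')\|_2\le c/\sqrt n$. Put $z=\sqrt n\,x$. Call $i$ typical if $z_i^2\le K_0$ and $|r'_i|\le c\sqrt{K_0}/n$. At most $2n/K_0$ indices are not typical, and they meet at most $\gamma m/2$ clauses.

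For typical $i$, Taylor expansion gives, uniformly as $n\to\infty$,
\begin{align*}
z_i^2-1&=nr'_i+o(1)&&\text{in the first instance},\\
z_i^2-2n(\nu-1)&=2nr'_i+o(1)&&\text{in the second}.
\end{align*}
For large $n$, the right sides are at most $10^{-3}$ in absolute value. If all variables of clause $j$ are typical, then $(Mz)_j=1+\sqrt n\,r''_j+o(1)\ge1/2$. By Step 1, the signs of $z$ violate at most $\gamma m/2$ clauses.

So accuracy $\epsilon=c/\sqrt n$ in Theorem~\ref{thm:reg} or Corollary~\ref{cor:two} decides the problem of Fact~\ref{fac:pcp}. So does accuracy $c^2/n$ for training. Since $n=\Theta(m)$, all the claims follow.
\end{proof}

\subsection{Activations with a Kink}

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:lower}]
Let $c_0\ne0$ be the right derivative of $\sigma$ at $t_0$ minus the left derivative. Then $G$ is Lipschitz, and $G(t)/c_0=|t|+o(|t|)$ as $t\to0$. So for each $\eta>0$ there is $C_\eta$ with
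\begin{align*}
\big|G(t)/c_0-|t|\big|\le\eta|t|+C_\eta t^2\qquad\text{for all }t\in\R.
\end{align*}

Let $M$ be the signed edge--vertex incidence matrix of a $3$-regular graph on $n$ vertices. Then $\|M\|\le\sqrt6$. For $z\in\{\pm1\}^n$, the value $\|Mz\|_2^2$ is four times the size of the cut defined by $z$. Hence
\begin{align*}
\max_{\|x\|_2\le1}\|M^\top x\|_1=\max_{z\in\{\pm1\}^n}\|Mz\|_2=2\sqrt{\mathrm{maxcut}}.
\end{align*}
Define $F(x)=(c_0\sqrt n)^{-1}\sum_iG((M^\top x)_i)$. Its matrices have bounded spectral norm. On the unit ball, $F(x)$ differs from $\|M^\top x\|_1/\sqrt n\le\sqrt6$ by at most $\sqrt6\,\eta+6C_\eta/\sqrt n$. With target $b=3$, we get
\begin{align*}
\OPT=3-2\sqrt{\mathrm{maxcut}/n}+o(1).
\end{align*}
We have $3n/4\le\mathrm{maxcut}\le3n/2$. So an estimate of $\OPT$ or $\OPT^2$ within a small enough constant gives the maximum cut within a factor $1+\gamma'$. Fact~\ref{fac:cut} now proves the claims for regression and training.

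For the model of \cite{dsx23}, take $\sigma=\mathrm{ReLU}$ and $t_0=0$. Choose $A_1$ and $A_2$ so that $A_2\mathrm{ReLU}(A_1x)=(F(x),0)$, and let $b=(1,0)$. The residual has norm $\sqrt2/(1+e^{F(x)})$. This is a decreasing function of $F(x)$ whose derivative is bounded away from zero on $[0,\sqrt6]$, so the same conclusion holds.
\end{proof}

\end{document}
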